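# MOMENTS, RANDOMIZATION AND HOEFFDING PROJECTIONS IN THE CENTRAL LIMIT THEOREM FOR U-PROCESSES

Claude

*Autonomous unpublished manuscript*

Arcones and Giné proved that, for uniformly bounded canonical classes of order two satisfying an entropy condition, the central limit theorem (CLT) for the U-process entails convergence of all moments and is equivalent to its Rademacher randomized version. They expected the same in higher orders. We show that both statements fail in every order $m\ge3$. The CLT guarantees convergence of moments exactly for the exponents below $2/m$. It does not follow from the randomized CLT, and it does not imply the law of the iterated logarithm. For each order and degree of degeneracy, we give a condition on the envelope or the uniform entropy under which the usual reductions are valid, and examples showing that it cannot be relaxed by an unbounded factor. In a separable infinite dimensional Banach space, the randomized CLT implies the CLT for all canonical kernels of order $m\ge2$, bounded or not, if and only if the space has cotype $q$ for some $q<2(m-1)/(m-2)$.

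*AMS subject classifications.* Primary 60F17, 60B12; secondary 60F15, 46B09.
*Key words and phrases.* U-process, uniform central limit theorem, symmetrization, Hoeffding decomposition, cotype.

## 1. Introduction.

Consider an i.i.d. sequence $\{X_i\}$ with law $P$ on a measurable space $S$. Fix $m\ge2$ and a countable class $\mathscr F$ of symmetric functions in $L_2(P^m)$ whose envelope $F=\sup_{f\in\mathscr F}|f|$ is finite a.e. Let $U_n(f)$ be the average of $f(X_{i_1},\dots,X_{i_m})$ over distinct indices $i_1,\dots,i_m\le n$. Hoeffding's decomposition reads

$$U_n(f)=\sum_{k=0}^m\binom mkU_n(\pi_kf),\qquad \pi_kf(x_1,\dots,x_k)=(\delta_{x_1}-P)\cdots(\delta_{x_k}-P)P^{m-k}f.\tag{1.1}$$

For $1\le r\le m$, we say that $\mathscr F$ has *rank* $r$ if $\pi_kf=0$ a.e. for all $f\in\mathscr F$ and $k<r$. We do not insist that $\pi_rf\ne0$. The *canonical* case is $r=m$. For a class of rank $r$ put

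$$Z_n(f)=n^{r/2}U_n(f),\qquad\beta=m-r/2 .$$

The finite dimensional distributions of $Z_n$ converge [Rubin and Vitale (1980)]. The class *satisfies the CLT* if $Z_n$ converges in law in $l^\infty(\mathscr F)$ to a tight limit. When $r=m$, we let $\mathscr F^\varepsilon$ be the class of kernels $\varepsilon_1\cdots\varepsilon_mf(x_1,\dots,x_m)$, evaluated at the pairs $(\varepsilon_i,X_i)$, where $\{\varepsilon_i\}$ is an independent Rademacher sequence. Its normalized U-process is $Z_n^\varepsilon$.

Most of the tools for U-processes bound expected suprema of randomized canonical sums. Whether anything is lost by working with such bounds depends on the following three implications.

**(M)** If $\mathscr F$ satisfies the CLT, then $\sup_nE\|Z_n\|_{\mathscr F}<\infty$.

**(R)** (For $m=r$.) If $\mathscr F^\varepsilon$ satisfies the CLT, then so does $\mathscr F$.

**(H)** (For $m>r$.) If $\mathscr F$ satisfies the CLT, then so does $\pi_r\mathscr F$, and $n^{r/2}\|U_n\circ\pi_k\|_{\mathscr F}\to0$ in probability for $k>r$.

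The converses of (H) and (R) always hold, by (1.1) and by Lemma 2.1 below.

For empirical processes, (M) and (R) need no hypotheses. In fact the CLT gives a uniform weak $L_2$ bound [Pisier and Zinn (1978); Ledoux and Talagrand (1991), Chapter 10]. Arcones and Giné [(1993), Theorem 4.1 and Corollary 4.2] proved (M) and (H) for $r=1$ when $t^2P^m\{F>t\}\to0$. Their Proposition 5.3 gives (R), and (M) with all moments, for uniformly bounded canonical classes of order $m=2$ such that

$$\int_0^\infty\big(\log\mathcal N(t,\mathscr F,L_2(P^m))\big)^{m/2}\,dt<\infty,\tag{1.2}$$

where $\mathcal N$ denotes covering numbers. They remarked that it "would be surprising" if that proposition did not extend to $m>2$.

To our knowledge, later work has not decided this question. De la Peña and Montgomery-Smith (1995) proved decoupling for tail probabilities, but decoupling does not remove random signs. The moment inequalities of Giné and Zinn (1992), Giné, Latała and Zinn (2000) and Adamczak (2006) contain terms for the contribution of single observations, and the issue is whether the CLT controls those terms. The maximal inequalities of Chen and Kato (2020) and the multiplier CLT of Han (2022) use uniform entropy assumptions that bound the expectations directly.

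We show that the proposition does not extend, and determine what can replace it. Let $\Lambda(t)=\sup_Q\log\mathcal N(t,\mathscr F,L_2(Q))$, the supremum being over all probability measures on $S^m$. Define

$$(\mathrm C_r)\qquad\begin{cases}\sup_t t^2P^m\{F>t\}<\infty,&r=1,\\ F\text{ is bounded},&r=2,\\ F\text{ is bounded and }\sup_t t^{2/(r-2)}\Lambda(t)<\infty,&r\ge3.\end{cases}$$

Section 2 contains the inequalities that we need. In Section 3 we prove (M), (R) and (H) under $(\mathrm C_r)$, and obtain the tail, moment and almost sure bounds that survive without it.

Section 4 contains the main examples. They show that the bounds in $(\mathrm C_1)$ and in $(\mathrm C_r)$, $r\ge3$, cannot be multiplied by any function increasing to infinity, and that no Orlicz integrability condition can replace $(\mathrm C_2)$. For uniformly bounded canonical classes of order $m\ge3$ satisfying (1.2), the two sections give the following.

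- The CLT implies convergence of $E\|Z_n\|_{\mathscr F}^p$ for every such class if and only if $p<2/m$.
- Under the CLT, $\|Z_n\|_{\mathscr F}=o((\log n)^b)$ a.s. for all $b>m/2$, and this can fail for $b=m/2$.
- The randomized CLT gives $\|Z_n\|_{\mathscr F}=o_{\Pr}(n^{1/6})$ for $m=3$ and $o_{\Pr}(n^{1/2})$ for $m=4$, and no better rate. For $m\ge5$ we prove that (R) fails, but we do not find the exact rate.

In Section 5 we characterize by their cotype the Banach spaces in which (M) and (R) hold for all canonical kernels of a given order.

The special role of $r=2$ has a simple explanation. One observation enters about $n^{m-1}$ terms of a sum that is normalized by $n^\beta$, and $m-1>\beta$ exactly when $r\ge3$.

We write $\|\cdot\|$ for $\|\cdot\|_{\mathscr F}$ and $\|\xi\|_p$ for $(E\|\xi\|^p)^{1/p}$. The letters $c$ and $C$ denote positive constants that do not depend on $n$ and may change between occurrences.

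## 2. Preliminaries.

For a map $\tau:\mathscr F\to\mathscr F$ with finite range, let $\mathscr F^\tau=\{f-\tau f:f\in\mathscr F\}$. The CLT holds if and only if for every $\delta>0$ there is such a map with

$$\limsup_n\Pr\{\|Z_n\|_{\mathscr F^\tau}>\delta\}\le\delta\tag{2.1}$$

[van der Vaart and Wellner (1996), Theorems 1.5.4 and 1.5.6].

We use three known inequalities for Banach space valued variables. If $\xi$ is a polynomial of degree at most $d$ in Rademacher variables and $1\le q<\infty$, then the Bonami–Borell and Paley–Zygmund inequalities give

$$\Pr\{\|\xi\|\ge c\|\xi\|_q\}\ge c,\qquad c=c(d,q)>0\tag{2.2}$$

[de la Peña and Giné (1999), Chapter 3]. For i.i.d. $\xi_i$, Montgomery-Smith (1993) proved that

$$\Pr\Big\{\max_{j\le n}\Big\|\sum_{i\le j}\xi_i\Big\|>t\Big\}\le9\Pr\Big\{\Big\|\sum_{i\le n}\xi_i\Big\|>t/30\Big\}.\tag{2.3}$$

For independent $\xi_i$ and $p>1$, Hoffmann-Jørgensen's inequality gives

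$$\Big\|\sum_i\xi_i\Big\|_p\le C_p\Big(\Big\|\sum_i\xi_i\Big\|_1+\big\|\max_i\|\xi_i\|\big\|_p\Big).\tag{2.4}$$

See Ledoux and Talagrand [(1991), Theorem 6.20] for centered variables; the general case follows by centering. When necessary, these inequalities are applied to finite subclasses of $\mathscr F$ and extended by monotone convergence.

Let $\Sigma_n=\binom nmU_n$, with $\Sigma_n=0$ for $n<m$. Take $m$ independent copies $\{X_i^{(a)}\}$ of the sample, with empirical measures $P_n^{(a)}$, and put

$$D_{n_1,\dots,n_m}(f)=\sum_{i_1\le n_1}\cdots\sum_{i_m\le n_m}f\big(X^{(1)}_{i_1},\dots,X^{(m)}_{i_m}\big),\qquad D_n=D_{n,\dots,n},\qquad W_n=n^{-\beta}D_n.$$

The largest contribution of one observation from the first sample is

$$M_n=\max_{i\le n}\|D_{i,n,\dots,n}-D_{i-1,n,\dots,n}\|.$$

Write $\xi\preceq\zeta$ if $\Pr\{\xi>t\}\le C\Pr\{\zeta>t/C\}$ for all $t>0$, with $C$ depending only on $m$. The next lemma is a form of the decoupling theorem of de la Peña and Montgomery-Smith (1995), and its proof uses their ideas.

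**LEMMA 2.1.** (a) $\Pr\{\|D_n\|>t\}\le2^m\max_{j\le m}\Pr\{\|\Sigma_{jn}\|>2^{-m}t\}$.

(b) *Let $\tilde D_n$ be obtained by multiplying the terms of $D_n$ by $s^{(1)}_{i_1}\cdots s^{(m)}_{i_m}$, where $\{s_i^{(a)}\}$ is any array of random signs independent of the samples. Then each of $M_n$, $\|\tilde D_n\|$ and $\max_{j\le n}\|\Sigma_j\|$ is $\preceq\|D_n\|$.*

(c) *If $p\ge1$, $n\ge m$ and $n'=[n/m]$, then*

$$\|U_n\|_p\le(n')^{-m}\|D_{n'}\|_p,\qquad\|U_n\circ\pi_k\|_p\le2^k(n')^{-m}\|D_{n'}\|_p .$$

**PROOF.** (a) For $J\subset\{1,\dots,m\}$, pool the samples with $a\in J$, and let $\Sigma_J(f)$ be the sum of $f$ over the $m$-element subsets of the pool. By inclusion and exclusion, $D_n=\sum_J(-1)^{m-\#J}\Sigma_J$.

(b) Let $D_n^*=\max_{n_1,\dots,n_m\le n}\|D_{n_1,\dots,n_m}\|$. Apply (2.3) to each sample in turn, conditionally on the others, including the remaining maxima in the norm. This gives $D_n^*\preceq\|D_n\|$. Clearly $M_n\le2D_n^*$. Given the signs, $\tilde D_n$ is a signed sum of $2^m$ terms, each distributed as some $D_{n_1,\dots,n_m}$. Hence $\|\tilde D_n\|\preceq D_n^*$.

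Next, give each $i\le n$ one of $2^m$ colors, determined by $m$ Rademacher variables, independently for different $i$. Let $\Gamma_j(f)$ be the sum of $f(X_{i_1},\dots,X_{i_m})$ over the indices $i_a\le j$ such that $i_a$ has color $a$, $a=1,\dots,m$. Given the sample, $\Gamma_j(f)$ is a Rademacher polynomial of degree at most $m^2$ with mean $m!\,2^{-m^2}\Sigma_j(f)$. So (2.2) gives $\max_{j\le n}\|\Sigma_j\|\preceq\max_{j\le n}\|\Gamma_j\|$. Given the colors, the last maximum is stochastically dominated by $D_n^*$.

(c) Compute $(n')^{-m}D_{n'}$ from $m$ disjoint groups of $n'$ observations. Its average over the permutations of $X_1,\dots,X_n$ is $U_n$. In the same way, $U_n(\pi_kf)$ is an average of copies of $(P^{(1)}_{n'}-P)\cdots(P^{(k)}_{n'}-P)P^{m-k}f$. This is a signed sum of $2^k$ conditional expectations of $(n')^{-m}D_{n'}(f)$. Now use Jensen's inequality. □

The following is a version, for arbitrary rank, of the inequality of Giné and Zinn (1992).

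**LEMMA 2.2.** *For $p>1$ there are $c,C$, depending only on $m$ and $p$, such that $\Pr\{\|D_n\|>t\}\le c$ implies $\|D_n\|_p\le C(t+\|M_n\|_p)$.*

**PROOF.** We may assume that $\|M_n\|_p<\infty$, and then $\|D_n\|_p\le n\|M_n\|_p<\infty$. Let $E_j$ denote integration over the $j$th sample and put $b_j=\big\|E_1\cdots E_j\|D_n\|\big\|_p$.

Fix the samples $j+1,\dots,m$ and group the terms of $D_n$ according to $i_j$. The groups are independent random elements of the vector valued $L_1$ space over the first $j-1$ samples. Apply (2.4) in that space and then take $L_p$ norms over the fixed samples. By Jensen's inequality and the symmetry of the kernels, $b_{j-1}\le C(b_j+\|M_n\|_p)$. Hence $b_0\le C(b_m+\|M_n\|_p)$. Hölder's inequality gives $b_m\le t+c^{1-1/p}b_0$, and the result follows for small $c$. □

**LEMMA 2.3.** *Let $p>1$.*

(a) *If $\mathscr F$ satisfies the CLT and $\sup_n\|W_n\|_p<\infty$, then $\sup_n\|Z_n\|_p<\infty$ and the conclusion of* (H) *holds.*

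(b) *If $m=r$ and $\mathscr F^\varepsilon$ satisfies the hypotheses of* (a), *then $\mathscr F$ satisfies the CLT.*

**PROOF.** (a) The moment bound follows from Lemma 2.1(c). By Lemma 2.1(a), condition (2.1) holds with $W_n$ in place of $Z_n$. The variables $\|W_n\|_{\mathscr F^\tau}\le2\|W_n\|$ are bounded in $L_p$ uniformly in $n$ and $\tau$, so

$$\inf_\tau\limsup_nE\|W_n\|_{\mathscr F^\tau}=0.\tag{2.5}$$

By Lemma 2.1(c), (2.5) passes to $Z_n$ and to $n^{r/2}U_n\circ\pi_k$. For $k=r$ this gives the CLT for $\pi_r\mathscr F$. For $k>r$ it gives convergence to zero, because $n^{r/2}U_n(\pi_kf)\to0$ in $L_2$ for each $f$.

(b) Apply the symmetrization inequality for expectations to each of the $m$ samples. It shows that (2.5) for $\mathscr F^\varepsilon$ implies (2.5) for $\mathscr F$, and hence (2.1). □

## 3. What the central limit theorem implies.

### (a) *Sufficient conditions.*

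For $r=1$ and for $r=m=2$, the next theorem is a small extension of the results of Arcones and Giné quoted above. For $r=m\ge3$, condition $(\mathrm C_r)$ does not itself imply the CLT, as their Remark 6.5 shows.

**THEOREM 3.1.** *Let $\mathscr F$ have rank $r$ and satisfy $(\mathrm C_r)$. Then* (M) *holds, and so does whichever of* (R) *and* (H) *applies. Moreover, under the CLT, $E\|Z_n\|^p$ converges to a finite limit for $0<p<2$ if $r=1$, and for all $p>0$ if $r\ge2$.*

**PROOF.** Under the CLT, $\|W_n\|$ is stochastically bounded, by Lemma 2.1(a). Also, $(\mathrm C_r)$ passes from $\mathscr F$ to $\mathscr F^\varepsilon$. By Lemmas 2.2 and 2.3, it is therefore enough to prove that $\|M_n\|_p=O(n^\beta)$ for all $p>1$ in the stated ranges.

If $r=1$ and $p<2$, a union bound gives

$$\Big\|\max_{i\le n}F\big(X_i^{(1)},X_1^{(2)},\dots,X_1^{(m)}\big)\Big\|_p\le Cn^{1/2},$$

so $\|M_n\|_p\le Cn^{m-1/2}$. If $r=2$, then $M_n\le n^{m-1}\sup F$.

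Let $r\ge3$ and $\alpha=2/(r-2)$, and assume that $F\le1$. Condition on the first sample and set $\mathscr H=\{f(X_i^{(1)},\cdot):f\in\mathscr F,\ i\le n\}$. Then

$$n^{1-m}M_n=\|P_n^{(2)}\cdots P_n^{(m)}h\|_{\mathscr H},$$

and $\log\mathcal N(t,\mathscr H,L_2(Q))\le\log n+Ct^{-\alpha}$ for every $Q$.

Write $P_n^{(a)}=(P_n^{(a)}-P)+P$ and expand. By the rank assumption, terms with at most $r-2$ centered factors vanish a.s. By symmetrization, a term with $k\ge r-1$ centered factors has $L_p$ norm at most $2^k$ times that of $\|\chi\|_{\mathscr H}$, where

$$\chi(h)=n^{-k}\sum_{i_1,\dots,i_k\le n}\varepsilon^{(1)}_{i_1}\cdots\varepsilon^{(k)}_{i_k}\,(P^{m-1-k}h)\big(X^{(2)}_{i_1},\dots,X^{(k+1)}_{i_k}\big).$$

With $Q=P_n^{(2)}\times\dots\times P_n^{(k+1)}\times P^{m-1-k}$, we have

$$|\chi(h)|\le\|h\|_{L_2(Q)},\qquad E_\varepsilon\chi(h)^2\le n^{-k}\|h\|^2_{L_2(Q)}.$$

By Bonami's inequality, the maximum modulus of $K$ real Rademacher chaoses of order $k$ with variances at most $\sigma^2$ has $L_p$ norm at most $C\sigma(1+\log K)^{k/2}$. Chain along $2^{-j}$-nets for $0\le j\le J$, where $2^J$ is of order $n^{1/\alpha}$, and use the first bound on $\chi$ for the remainder. This gives

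$$\big(E_\varepsilon\|\chi\|_{\mathscr H}^p\big)^{1/p}\le2^{-J}+Cn^{-k/2}\sum_{j=0}^J2^{-j}\big(\log n+2^{j\alpha}\big)^{k/2}\le Cn^{-1/\alpha},$$

because $k/2>1/\alpha$. Thus $\|M_n\|_p\le Cn^{m-1-1/\alpha}=Cn^\beta$. □

### (b) *General classes.*

A Banach space has cotype $q\in[2,\infty)$ if $\sum\|z_i\|^q\le CE\|\sum\varepsilon_iz_i\|^q$ for all finite sequences $\{z_i\}$. By convention, every space has cotype $\infty$. The following proposition turns a rare large value at one sample size into a typical large value at a greater one. The case of finite $q$ is used in Section 5.

**PROPOSITION 3.2.** *Let $2\le q\le\infty$, and suppose that almost all the vectors $(f(x))_{f\in\mathscr F}$, $x\in S^m$, lie in a subspace of $l^\infty(\mathscr F)$ of cotype $q$. There is $c_0>0$, depending only on $m$, $q$ and the cotype constant, such that for all $n,k\ge1$ and $t>0$,*

$$\Pr\{\|D_n\|>t\}\ge1/k\quad\text{implies}\quad\Pr\{\|D_{kn}\|>c_0k^{(m-1)/q}t\}\ge c_0 .$$

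**PROOF.** Cut each sample of size $kn$ into $k$ groups of size $n$. This gives $D_{kn}=\sum_{\mathbf l\in\{1,\dots,k\}^m}\Delta_{\mathbf l}$, where each $\Delta_{\mathbf l}$ is distributed as $D_n$.

Let $\rho=\Pr\{\|D_n\|>t\}$ and $\nu=\#\{\mathbf l:\|\Delta_{\mathbf l}\|>t\}$. Then $E\nu=k^m\rho\ge k^{m-1}$. Two of the $\Delta_{\mathbf l}$ are independent when their indices differ in every coordinate, so

$$E\nu^2\le(E\nu)^2+mk^{2m-1}\rho\le(m+1)(E\nu)^2 .$$

By the Paley–Zygmund inequality, $\Pr\{\nu\ge k^{m-1}/2\}\ge1/(4m+4)$.

Put $\tilde D=\sum_{\mathbf l}\varepsilon^{(1)}_{l_1}\cdots\varepsilon^{(m)}_{l_m}\Delta_{\mathbf l}$. For finite $q$, $m$ applications of the cotype inequality give $\nu t^q\le CE_\varepsilon\|\tilde D\|^q$. For $q=\infty$, use $\max_{\mathbf l}\|\Delta_{\mathbf l}\|\le E_\varepsilon\|\tilde D\|$. In either case (2.2) yields $\Pr\{\|\tilde D\|>ck^{(m-1)/q}t\}\ge c$. Finally, $\|\tilde D\|\preceq\|D_{kn}\|$ by Lemma 2.1(b). □

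**COROLLARY 3.3.** *Suppose in addition that $\mathscr F$ satisfies the CLT, and let $\kappa=\beta-(m-1)/q$. Then $\Pr\{\|W_n\|>t\}$ and $\Pr\{\|Z_n\|>t\}$ are at most $Ct^{-1/\kappa}$ for all $n$ and $t$.*

**PROOF.** Choose $A$ with $\Pr\{\|W_n\|>c_0A\}<c_0$ for all $n$. Proposition 3.2 with $t=An^\beta k^\kappa$ gives $\Pr\{\|W_n\|>Ak^\kappa\}<1/k$ for all $n$ and $k$. Lemma 2.1(b) transfers the bound to $Z_n$. □

For $r\ge3$ define

$$\gamma(p)=(r/2-1)(p-1/\beta),\qquad\gamma=\gamma(1).$$

In the canonical case, $1/\beta=2/m$ and $\gamma=(m-2)^2/(2m)$.

**THEOREM 3.4.** *Let $\mathscr F$ have rank $r$. In* (a)–(c), *assume that it satisfies the CLT.*

(a) *We have $\lim_{t\to\infty}\sup_nt^{1/\beta}\Pr\{\|Z_n\|>t\}=0$. In particular, $E\|Z_n\|^p$ converges to a finite limit for $0<p<1/\beta$.*

(b) *If $\phi\ge1$ is nondecreasing and $\sum_k\phi(2^k)^{-1/\beta}<\infty$, then $\|Z_n\|/\phi(n)\to0$ a.s.*

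(c) *If $r\ge3$ and $F$ is bounded, then $E\|Z_n\|^p=o(n^{\gamma(p)})$ for $p>1/\beta$, and $n^{r/2}E\|U_n\circ\pi_k\|=o(n^\gamma)$ for all $k$.*

(d) *If $r=m\ge3$, $F$ is bounded and $\mathscr F^\varepsilon$ satisfies the CLT, then $E\|Z_n\|=o(n^\gamma)$.*

**PROOF.** (a) Take $q=\infty$, so that $c_0$ depends only on $m$. Given $\delta>0$, choose $\tau$ and $k_0$ such that $\Pr\{\|W_n\|_{\mathscr F^\tau}>c_0\delta\}<c_0$ for $n\ge k_0$. By Proposition 3.2,

$$\Pr\{\|W_n\|_{\mathscr F^\tau}>\delta k^\beta\}<1/k\qquad\text{for all }n\ge1,\ k\ge k_0 .$$

The variables $\max_f|W_n(\tau f)|$ are bounded in $L_2$, and $1/\beta\le1$. Since $\delta$ is arbitrary,

$$\lim_{t\to\infty}\sup_nt^{1/\beta}\Pr\{\|W_n\|>t\}=0.\tag{3.1}$$

By Lemma 2.1(b), (3.1) also holds for $n^{-\beta}M_n$, for $n^{-\beta}\max_{j\le n}\|\Sigma_j\|$, and hence for $\|Z_n\|$.

(b) By the last observation,

$$\Pr\Big\{\max_{2^k\le n<2^{k+1}}\|Z_n\|>\delta\phi(2^k)\Big\}\le C\big(\delta\phi(2^k)\big)^{-1/\beta}.$$

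Apply the Borel–Cantelli lemma.

(c) Let $T=n^{r/2-1}$. Integrating the tail shows that any nonnegative sequence $\xi_n$ satisfying (3.1) has $E(\xi_n\wedge CT)^p=o(T^{p-1/\beta})$ for $p>1/\beta$. Since $n^{-\beta}M_n\le T\sup F$, Lemmas 2.2 and 2.1(c) show that $E\|W_n\|^p$ and $E\|Z_n\|^p$ are $o(T^{p-1/\beta})$ for $p>1$. The inequality $x^p\le(x\wedge T)^p+T^{p-2}x^2$ extends this to $1/\beta<p\le1$. In particular, $E\|W_n\|=o(n^\gamma)$, and Lemma 2.1(c) gives the bound for the projections.

(d) The proof of (c) gives $E\|W_n\|=o(n^\gamma)$ for the class $\mathscr F^\varepsilon$. Symmetrization gives the same bound for $\mathscr F$, and Lemma 2.1(c) applies. □

## 4. Counterexamples.

All the classes in this section satisfy

$$\log\mathcal N(t,\mathscr F,L_2(P^m))=O\big(\log^2(1/t)\big)\qquad\text{as }t\to0,\tag{4.1}$$

which is much stronger than (1.2).

Each kernel is built from a heavy tailed factor and $m-1$ sparse factors. A sparse factor can be fitted to any $N$ sample points but to no more. So one rare observation can be amplified $N^{m-1}$ times at sample size $N$, but the amplification does not grow further while that observation becomes typical. Indicators of small finite sets and lacunary blocks are familiar ingredients of counterexamples for sums; see Pisier and Zinn (1978) and Ledoux and Talagrand (1991) for constructions of this general kind.

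### (a) *The construction.*

Let $P$ be uniform on $S=(-1,1)\times[0,1)$. Write $x=(v,y)$ and $X_i=(V_i,Y_i)$. For a real sequence $\{z_i\}$ put

$$R_n(z)=\Big|\sum_{i\le n}z_i\Big|+\max_{i\le n}|z_i|.$$

Given $\kappa>1/2$, $0<\delta\le1/4$, $T\ge1$ and an integer $N\ge2m$, let $\eta=\delta^3$ and define

$$w(v)=\min\big\{T,\,(\eta/(N|v|))^\kappa\big\}\,I\{0<|v|\le\eta/N\},\qquad\mu=NEw,\tag{4.2}$$

where $Ew$ means $Ew(V_1)$. Then $\Pr\{w>0\}=\eta/N$, and $\Pr\{w\ge t\}\le(\eta/N)t^{-1/\kappa}$ for $t>0$, with equality for $1\le t\le T$. Consequently

$$NEw^{1/\kappa}\ge\kappa^{-1}\eta\log T,\qquad NEw^p\ge\eta T^{p-1/\kappa},\qquad\mu\ge\eta\log T\ \text{ if }\kappa\ge1,\tag{4.3}$$

and always $\mu\le T$. Throughout, $\lambda=n/N$.

**LEMMA 4.1.** *Let $z_i=s_iw(V_i)$. Here either $\{s_i\}$ is a Rademacher sequence independent of $\{w(V_i)\}$, or $s_i\equiv1$ and $\kappa>1$. Then $\Pr\{R_n(z)>2\delta\lambda^\kappa\}\le C_\kappa\delta$ for all $n$, and $\Pr\{R_n(z)\ne0\}\le\eta$ for $n\le N$.*

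**PROOF.** The second claim is a union bound. For the first, let $b=\delta\lambda^\kappa$. Then

$$\Pr\Big\{\max_{i\le n}w(V_i)>b\Big\}\le\lambda\eta b^{-1/\kappa}=\delta^{3-1/\kappa}\le\delta .$$

For $j>1/\kappa$, integration of the tail gives $nE(w\wedge b)^j\le C\lambda\eta b^{j-1/\kappa}\le C\delta b^j$. Apply Chebyshev's inequality ($j=2$) or Markov's inequality ($j=1$) to $\sum s_i(w(V_i)\wedge b)$. □

For a dyadic interval $I\subset[0,1)$ of length $2^{-L}$, $L\ge2$, let $h_I$ equal $1$ on its left half, $-1$ on its right half and $0$ elsewhere. Let $\mathscr G$ consist of the functions $\sum_Ic_Ih_I$ with $c_I\in\{0,\pm1\}$ and at most $N$ nonzero coefficients. Then $\log\#\mathscr G\le2NL$, and each $g\in\mathscr G$ has mean zero and $Eg^2\le N2^{-L}$.

Let $u$ be a bounded function on $(-1,1)$, with $Eu=0$ if $r=m$. The *block* $\mathscr B=\mathscr B(u,N,L)$ consists of the kernels

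$$f_g(x_1,\dots,x_m)=\frac{N^{1-r/2}}m\sum_{a=1}^mu(v_a)\prod_{b\ne a}g(y_b),\qquad g\in\mathscr G.\tag{4.4}$$

It contains $0$. We have $\pi_kf_g=0$ for $k<m-1$, and

$$\pi_{m-1}f_g=m^{-1}N^{1-r/2}(Eu)\,g(y_1)\cdots g(y_{m-1}).\tag{4.5}$$

So $\mathscr B$ has rank $r$. Set $\theta(\lambda)=\lambda^{r/2-1}$ for $\lambda\le1$ and $\theta(\lambda)=\lambda^{-\beta}$ for $\lambda\ge1$.

**LEMMA 4.2.** *Fix $u$, $N$ and $\delta$. The following statements hold for all sufficiently large $L$.*

(a) *For each $n\ge m$, with probability at least $1-\delta$,*

$$\|Z_n\|_{\mathscr B}\le\delta+C_m\,\theta(\lambda)\,R_n\big(\{u(V_i)\}\big).$$

*If $r=m$, the same holds for $Z_n^\varepsilon$ with $\{\varepsilon_iu(V_i)\}$.*

(b) *On an event of probability at least $1-\delta$ that depends only on $\{Y_i\}$, some $g\in\mathscr G$ has $g(Y_i)=1$ for all $i\le N$. For this $g$,*

$$Z_n(f_g)=\lambda^{r/2-1}\sum_{i\le n}u(V_i),\qquad m\le n\le N.$$

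**PROOF.** We have

$$Z_n(f_g)=n^{r/2}N^{1-r/2}\,\frac{(n-m)!}{n!}\sum u(V_{i_1})g(Y_{i_2})\cdots g(Y_{i_m}),$$

where the sum is over distinct indices. Take $L$ with $2^{L/3}\ge\max(N,1/\delta)$.

If $n\le2^{L/3}$, then $Y_1,\dots,Y_n$ lie in different intervals with probability at least $1-n^22^{-L}\ge1-\delta$. Taking $n=N$ gives (b). On the same event, at most $(n\wedge N)^{m-1}$ choices of $(i_2,\dots,i_m)$ contribute to the sum, whatever $g$ is. For each of them, the sum over $i_1$ is at most $mR_n$ in absolute value. This gives (a) for these $n$.

Let $n>2^{L/3}$ and $n'=[n/m]$. Lemma 2.1(c) and the independence of the $m$ samples give

$$E\|Z_n\|_{\mathscr B}\le n^{r/2}N^{1-r/2}\,E|P_{n'}^{(1)}u|\,\big(E\|P_{n'}^{(1)}g\|_{\mathscr G}\big)^{m-1}.$$

Since either $Eu=0$ or $r\le m-1$, we have $n^{r/2}E|P_{n'}^{(1)}u|\le C(n')^{(m-1)/2}\sup|u|$. Bernstein's inequality and a union bound give

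$$(n')^{1/2}E\|P_{n'}^{(1)}g\|_{\mathscr G}\le C\big((N^2L2^{-L})^{1/2}+NL(n')^{-1/2}\big).$$

Hence $\sup_{n>2^{L/3}}E\|Z_n\|_{\mathscr B}\to0$ as $L\to\infty$, and Markov's inequality completes the proof of (a).

The randomized kernels have the form (4.4) with factors $\varepsilon u$ and $\varepsilon g$, so both estimates apply to them as well. □

From now on $\delta_k=2^{-mk}$. Given $u_k$ and $N_k$, we form

$$\mathscr F=\bigcup_k\mathscr B_k,\qquad\mathscr B_k=\mathscr B(u_k,N_k,L_k).$$

The $L_k$ are chosen inductively, increasing, and so large that Lemma 4.2 holds with $\delta=\delta_k$ and that

$$\max_{f\in\mathscr B_k}\|f\|_{L_2(P^m)}\le2^{-L_k/4}\le N_k^{-1},\qquad\log\#\bigcup_{j\le k}\mathscr B_j\le L_k^2.\tag{4.6}$$

The blocks with $2^{-L_k/4}>t$, together with $0$, form a $t$-net of $\mathscr F$. Thus (4.1) holds. To verify the CLT it suffices to show that

$$\lim_{K\to\infty}\sup_n\Pr\Big\{\sup_{k\ge K}\|Z_n\|_{\mathscr B_k}>t\Big\}=0\qquad\text{for all }t>0.\tag{4.7}$$

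Indeed, (2.1) then holds with $\tau$ equal to the identity on the first blocks and to $0$ elsewhere.

**PROPOSITION 4.3.** *Let $T_k\ge1$ and $N_k\ge2m$ be arbitrary. Define $w_k$, $\eta_k$ and $\mu_k$ by* (4.2) *with $\kappa=\beta$ and $\delta=\delta_k$. In each of the following cases, $\max_{f\in\mathscr B_k}|f(x)|\to0$ for every $x\in S^m$.*

(a) *If $u_k(v)=w_k(v)\operatorname{sgn}v$, then $\mathscr F$ satisfies the CLT, and $E\|Z_{N_k}\|_{\mathscr B_k}^p\ge\frac12N_kEw_k^p$ for all $p>0$.*

(b) *If $m>r$ and $u_k=w_k$, then $\mathscr F$ satisfies the CLT, and $N_k^{r/2}\|U_{N_k}\circ\pi_{m-1}\|_{\mathscr B_k}\ge\mu_k/m$ with probability tending to $1$.*

(c) *If $m=r$, $u_k=w_k-Ew_k$ and $\sum_k\mu_kN_k^{-1/2}<\infty$, then $\mathscr F^\varepsilon$ satisfies the CLT, and $\|Z_{N_k}\|_{\mathscr B_k}\ge\mu_k$ with probability tending to $1$.*

**PROOF.** For each $v$, only finitely many $w_k(v)$ are nonzero. In case (c) we also have $N_k^{1-r/2}Ew_k=N_k^{-r/2}\mu_k\to0$. This proves the first assertion.

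In case (b), $\beta>1$. So in cases (a) and (b), Lemmas 4.1 and 4.2(a) give

$$\sup_n\Pr\{\|Z_n\|_{\mathscr B_k}>C\delta_k\}\le C\delta_k,$$

with $C$ independent of $k$. This implies (4.7).

In case (c),

$$R_n(\{\varepsilon_iu_k(V_i)\})\le R_n(\{\varepsilon_iw_k(V_i)\})+\frac{\mu_k}{N_k}\Big(\Big|\sum_{i\le n}\varepsilon_i\Big|+1\Big).\tag{4.8}$$

The first term is treated as before. Since $\theta(\lambda)\lambda^{1/2}\le1$, the second term multiplied by $\theta(n/N_k)$ has mean at most $2\mu_kN_k^{-1/2}$. These bounds are summable, so (4.7) holds for $Z_n^\varepsilon$.

For the lower bounds, use Lemma 4.2(b) with $n=N_k$, noting that its event is independent of $\{V_i\}$. In (a), restricting to the event that exactly one $w_k(V_i)$ is nonzero gives the bound $(1-\delta_k)(1-\eta_k)N_kEw_k^p$. In (b), apply (4.5). In (c), all the $w_k(V_i)$, $i\le N_k$, vanish with probability at least $1-\eta_k$, and then $\sum_{i\le N_k}u_k(V_i)=-\mu_k$. □

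### (b) *Optimality of the conditions $(\mathrm C_r)$.*

**THEOREM 4.4.** *Let $m\ge2$ and $1\le r\le m$, and let $\ell:[0,\infty)\to[1,\infty)$ be nondecreasing and unbounded. There is a class of rank $r$ for which* (M) *fails. There is another for which* (R) *fails, if $m=r$, or* (H) *fails, if $m>r$. Both classes satisfy* (4.1) *and*

$$\begin{cases}t^2P^m\{F>t\}\le C\ell(t)\ \text{ for all }t>0,&\text{if }r=1,\\ P^m\ell(F)<\infty,&\text{if }r=2,\\ F\le1\ \text{ and }\ \Lambda(t)\le Ct^{-2/(r-2)}\ell(1/t)\ \text{ for all }t>0,&\text{if }r\ge3.\end{cases}$$

*In the counterexample to* (R), *$\|Z_n\|$ is not stochastically bounded. In the counterexample to* (H), *$n^{r/2}\|U_n\circ\pi_r\|$ is not stochastically bounded.*

**PROOF.** Take $T_k=\exp(k/\eta_k)$. Then $k\le\mu_k\le T_k$ by (4.3), whatever $N_k$ is. Take $N_k\ge4^kT_k^2$ with $N_{k+1}\ge2N_k$. Proposition 4.3 gives the counterexamples to (M) and (R), and to (H) when $m=r+1$.

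If $m>r+1$, start from the example of order $r+1$, and replace each kernel by its average over the $(r+1)$-element subsets of $m$ arguments. This leaves $U_n$ unchanged, multiplies $\pi_r$ by a positive constant, and preserves (4.6).

In every case the kernels of the $k$th block satisfy

$$|f_g|\le N_k^{1-r/2}\max_a|u_k(v_a)|\le b_k,\qquad|f_g-f_{g'}|\le b_k\sum_a|g(y_a)-g'(y_a)|,$$

where $b_k=N_k^{1-r/2}T_k$. It remains to let $N_k$ grow fast enough.

*The case $r=1$.* Here $m>r$, so $u_k$ vanishes outside a set of probability at most $1/N_k$. Hence

$$t^2P^m\{F>t\}\le m\sum_k\frac{t^2}{N_k}I\{t^2<N_kT_k^2\}\le2m+m\sum_{k:\,N_k<t^2}T_k^2 .$$

It suffices to have $\sum_{j\le k}T_j^2\le\ell(N_k^{1/2})$ for all $k$.

*The case $r=2$.* Here $|u_k|\le1$ outside a set of probability at most $1/N_k$. Thus $P^m\ell(F)\le\ell(1)+m\sum_k\ell(T_k)/N_k$, which is finite for suitable $N_k$.

*The case $r\ge3$.* Let $\alpha=2/(r-2)$. Every $g$ used in the $k$th block has the form $(\sum_Ih_I)(I_A-I_{A'})$, where $A$ and $A'$ are unions of at most $N_k$ of the intervals. Such unions shatter no set of $N_k+1$ points. The entropy bound for VC classes [van der Vaart and Wellner (1996), Theorem 2.6.4] therefore gives $\log\mathcal N(t,\mathscr G,L_2(Q))\le CN_k\log(2/t)$ for $t\le1$ and all $Q$.

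Apply this to the average of the $m$ marginals of a measure $Q$ on $S^m$. For $t<b_k$ we get

$$\log\mathcal N(t,\mathscr B_k,L_2(Q))\le CN_k\log(2mb_k/t)\le CN_k(b_k/t)^\alpha=CT_k^\alpha t^{-\alpha}.$$

Choose $N_k$ so that $1\ge b_k\downarrow0$ and $\sum_{j\le k}T_j^\alpha\le\ell(1/b_k)$. The blocks with $b_k\le t$ lie within distance $t$ of $0$. Consequently

$$\Lambda(t)\le Ct^{-\alpha}\sum_{k:\,b_k>t}T_k^\alpha\le Ct^{-\alpha}\ell(1/t).\qquad\square$$

### (c) *Exact rates for uniformly bounded classes.*

The parts of the next theorem should be compared with Theorem 3.4.

**THEOREM 4.5.** *Let $3\le r\le m$ and $0<a_n\to0$. Let $\phi\ge1$ be nondecreasing with $\sum_k\phi(2^k)^{-1/\beta}=\infty$. Each of the following occurs for some class of rank $r$ that satisfies $F\le1$ and* (4.1).

(a) *The CLT holds, $\sup_nE\|Z_n\|^{1/\beta}=\infty$, and $\limsup_nE\|Z_n\|^p/(a_nn^{\gamma(p)})=\infty$ for all $p>1/\beta$.*

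(b) *The CLT holds and $\limsup_n\|Z_n\|/\phi(n)=\infty$ a.s.*

(c) *(For $m>r$.) The CLT holds, and $n^{r/2}\|U_n\circ\pi_{m-1}\|/(a_nn^\gamma)\to\infty$ in probability along a subsequence.*

(d) *(For $m=r$.) The CLT holds for $\mathscr F^\varepsilon$, and $\|Z_n\|/(a_nn^{\min(\gamma,1/2)})\to\infty$ in probability along a subsequence.*

**PROOF OF (a), (c) AND (d).** Choose $N_k$ so that $\eta_k\log N_k\to\infty$ and $\eta_k/a_{N_k}\to\infty$. For (a) and (c), take $T_k=N_k^{r/2-1}$. Then $F\le1$, and the conclusions follow from Proposition 4.3(a), (b) and from (4.3).

For (d), define $T_k$ by $T_k^{1-1/\beta}=N_k^{\min(\gamma,1/2)}$. Then $T_k\le N_k^{r/2-1}$, so again $F\le1$. Since $\beta\ge3/2$, the tail of $w_k$ gives

$$\eta_kT_k^{1-1/\beta}\le\mu_k\le3\eta_kT_k^{1-1/\beta}.$$

Hence $\sum_k\mu_kN_k^{-1/2}<\infty$, and Proposition 4.3(c) applies. □

**PROOF OF (b).** We use blocks at dyadic sample sizes, with a different choice of $u_k$. Put

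$$s_k=1+\sum_{j\le k}\phi(2^j)^{-1/\beta},\qquad N_k=2^k,\qquad T_k=\phi(2^k)s_k^{\beta/2},$$

$$n_k=N_kT_k^{1/\beta},\qquad\rho_k=s_k^{-1/2}/n_k,\qquad u_k(v)=T_k(\operatorname{sgn}v)\,I\{|v|\le\rho_k\}.$$

Then $N_k\rho_k=\phi(2^k)^{-1/\beta}/s_k$, and the sum of these numbers diverges by the Abel–Dini theorem.

Keep only those $k$ for which $N_k\ge2m$ and $T_k\le N_k^{r/2-1}$, so that $F\le1$. Whenever $T_k>N_k^{r/2-1}$, we have $N_k\rho_k\le2^{-k(r/2-1)/\beta}$. So the series $\sum N_k\rho_k$ still diverges over the retained $k$.

To check (4.7), fix $n$ and note that $n_{k+1}\ge2n_k$. The probability that $u_k(V_i)\ne0$ for some $i\le n$ and some $k\ge K$ with $n_k\ge n$ is at most $2s_K^{-1/2}$. For the other $k\ge K$ we have $n>N_k$, and

$$\theta(n/N_k)\,ER_n(\{u_k(V_i)\})\le2(N_k/n)^\beta T_k\,n\rho_k=2s_k^{-1/2}(n_k/n)^{\beta-1}.$$

These bounds add up to at most $Cs_K^{-1/2}$. Since $s_K\to\infty$, Lemma 4.2(a) gives (4.7).

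The events "$u_k(V_i)\ne0$ for some $2^{k-1}<i\le2^k$" are independent, with probabilities at least $N_k\rho_k/4$. Almost surely, infinitely many of them occur, while the events of Lemma 4.2(b) occur for all large $k$. When both occur, one of $n=i-1$ and $n=i$ satisfies $|\sum_{j\le n}u_k(V_j)|\ge T_k/2$. For this $n$,

$$\|Z_n\|\ge2^{-r/2}T_k\ge2^{-r/2}s_k^{\beta/2}\phi(n).\qquad\square$$

**REMARK 4.6.** Proposition 5.3 of Arcones and Giné is formulated for differences of functions at small $L_2$ distance. In order $m$ the corresponding distance is $\delta n^{-m/(2m+2)}$. By (4.6), and because $0\in\mathscr F$, the block $\mathscr B_k$ consists of such differences for $n=N_k$ and large $k$. So the examples also refute that local formulation for every $m\ge3$.

**REMARK 4.7.** Listing the functions of a class in Theorem 4.5 gives a single bounded kernel with values in $c_0$. For $r=m\ge3$, part (b) yields a bounded canonical kernel that satisfies the CLT in $c_0$ and has

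$$\limsup_n\|Z_n\|/(\log n)^{m/2}=\infty\quad\text{a.s.}$$

The normalization in the law of the iterated logarithm is $(\log\log n)^{m/2}$; see Adamczak and Latała (2008) for that law in Hilbert space. For $m=1$, by a theorem of Pisier, the CLT and a finite second moment imply the law of the iterated logarithm in every separable Banach space [Ledoux and Talagrand (1991), Chapter 10].

## 5. Kernels with values in a Banach space.

Let $B$ be a separable infinite dimensional Banach space and let $r=m\ge2$. In this section a *kernel* is a symmetric, Bochner integrable, canonical function $H:S^m\to B$, on any probability space $S$, such that $\varphi\circ H\in L_2(P^m)$ for all $\varphi\in B^*$. It need not be bounded.

Composing $H$ with a norming sequence of functionals gives a class $\mathscr F$ with $\|Z_n\|_{\mathscr F}=\|Z_n(H)\|$. The CLT for this class is the same as convergence in law of $Z_n(H)$ in $B$. Put

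$$q_B=\inf\{q\in[2,\infty]:B\text{ has cotype }q\},\qquad\kappa_B=\frac m2-\frac{m-1}{q_B}.$$

**THEOREM 5.1.** (a) *If a kernel $H$ satisfies the CLT, then $E\|Z_n(H)\|^p$ converges to a finite limit for $0<p<1/\kappa_B$. If $q_B>2$, some kernel satisfies the CLT and has $\sup_nE\|Z_n(H)\|^{1/\kappa_B}=\infty$.*

(b) *The following are equivalent:*

1. (M) *holds for all $B$-valued kernels of order $m$;*
2. (R) *holds for all $B$-valued kernels of order $m$;*
3. *$q_B<2(m-1)/(m-2)$, which for $m=2$ means $q_B<\infty$.*

**PROOF.** If $p<1/\kappa_B$, then $B$ has a cotype $q$ such that $p\,(m/2-(m-1)/q)<1$. Corollary 3.3 gives the first part of (a).

Condition 3 says that $\kappa_B<1$. In that case Corollary 3.3, applied to $H$ or to its randomization, supplies the moment hypothesis of Lemma 2.3. So 3 implies 1 and 2.

It remains to construct the examples. Let $q=q_B>2$ and $\kappa=\kappa_B$, so that $\kappa>1/2$. Write $|\cdot|_q$ for the $l_q$ norm. Define $w_k$ by (4.2) with this $\kappa$ and with

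$$\delta_k=2^{-mk},\qquad T_k=\exp(k/\eta_k),\qquad N_k\ge64^{mk}T_k^2 .$$

We take either $u_k=w_k\operatorname{sgn}v$ (the *signed case*) or $u_k=w_k-Ew_k$ (the *centered case*).

*One block.* We omit the subscript $k$ from $N$, $T$, $\mu$, $u$ and $w$. Divide $[0,1/N)$ into $d=d_k$ equal intervals. Let $G:[0,1)\to l_q^d$ equal $e_j$ and $-e_j$ on the two halves of the $j$th interval, and $0$ elsewhere. Define

$$H_k(x_1,\dots,x_m)=\frac{N^{m/2}}{m!}\sum_\sigma u(v_{\sigma(1)})\,G(y_{\sigma(2)})\otimes\dots\otimes G(y_{\sigma(m)})\ \in\ l_q^{d^{m-1}},$$

where $\sigma$ runs over the permutations of $\{1,\dots,m\}$. This kernel is bounded and canonical, and $E|H_k|_q\le2\mu N^{-m/2}\le2^{-k}$.

The coordinates of $G(Y_2)\otimes\dots\otimes G(Y_m)$ are orthogonal, with variance $(Nd)^{1-m}$. A functional $\varphi$ of norm one on $l_q^{d^{m-1}}$ has Euclidean norm at most one. Hence, for large $d$,

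$$\|\varphi\circ H_k\|_{L_2(P^m)}\le TN^{1/2}d^{-(m-1)/2}\le2^{-k}.$$

*Upper bounds.* Suppose first that $n\le d^{1/3}$, and let $\nu=\#\{i\le n:Y_i<1/N\}$. Outside an event of probability at most $d^{-1/3}+2^{-k}$, no interval contains two of the $Y_i$, and $\nu\le2^k\lambda$. The nonzero tensors $G(Y_{i_2})\otimes\dots\otimes G(Y_{i_m})$ are then distinct unit vectors up to sign, and there are at most $\nu^{m-1}$ of them. So $Z_n(H_k)=0$ if $\lambda<2^{-k}$, and otherwise

$$|Z_n(H_k)|_q\le C\lambda^{-m/2}(2^k\lambda)^{(m-1)/q}R_n(\{u(V_i)\})\le C2^{k(m-1)}\lambda^{-\kappa}R_n(\{u(V_i)\}).\tag{5.1}$$

The same holds for $Z_n^\varepsilon(H_k)$ with $\{\varepsilon_iu(V_i)\}$.

In the signed case, Lemma 4.1 shows that the right side of (5.1) is at most $C2^{-k}$ with probability at least $1-C2^{-k}$. In the centered case we bound $Z_n^\varepsilon(H_k)$ by means of (4.8). Its first term is again handled by Lemma 4.1. For $\lambda\ge2^{-k}$, the contribution of its second term has mean at most

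$$C2^{k(m-1)}\lambda^{1/2-\kappa}\mu N^{-1/2}\le C4^{mk}TN^{-1/2}\le C2^{-k}.$$

Now let $n>d^{1/3}$, $n'=[n/m]$ and $s=\min(q,4)>2$. Rosenthal's inequality in each coordinate gives

$$E\Big|\sum_{i\le n'}G(Y_i)\Big|_s^s\le Cd\big((n'/d)^{s/2}+n'/d\big).$$

The $l_q$ norm is multiplicative on tensor products, and $|\cdot|_q\le|\cdot|_s$. By Lemma 2.1(c) and $Eu=0$,

$$E|Z_n(H_k)|_q\le CN^{m/2}T\big(d^{1/s-1/2}+(n')^{1/s-1/2}\big)^{m-1}.$$

For large $d$ this is at most $4^{-k}$, uniformly in $n>d^{1/3}$. The same estimate holds for $Z_n^\varepsilon(H_k)$.

With $d_k\ge8^k$ chosen large enough, we conclude that

$$\lim_{K\to\infty}\sup_n\Pr\Big\{\sum_{k\ge K}|Z_n(H_k)|_q>t\Big\}=0\qquad\text{for all }t>0\tag{5.2}$$

in the signed case, and that (5.2) holds for $Z_n^\varepsilon$ in the centered case.

*Lower bounds.* Let $n=N$ and $A=\{i\le N:Y_i<1/N\}$. The event $\#A=m-1$ is independent of $\{V_i\}$ and has probability at least $c_m>0$. On it, the only nonzero terms of $Z_N(H_k)$ have $\{i_2,\dots,i_m\}=A$. The corresponding tensors are unit vectors multiplied by a common sign, so their sum has norm at least one. Therefore

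$$|Z_N(H_k)|_q\ge\Big|\sum_{i\le N,\ i\notin A}u(V_i)\Big|.$$

In the signed case, restrict to the event that exactly one summand is nonzero. By (4.3),

$$E|Z_N(H_k)|_q^{1/\kappa}\ge cNEw^{1/\kappa}\ge ck.\tag{5.3}$$

In the centered case, all the $w(V_i)$ vanish with probability at least $1-\eta_k$, and the sum then has modulus at least $\mu/2$. If $\kappa\ge1$, (4.3) gives $\mu\ge k$, so

$$\Pr\{|Z_N(H_k)|_q\ge k/2\}\ge c.\tag{5.4}$$

*Embedding in $B$.* By the theorem of Maurey and Pisier (1976), an infinite dimensional space with cotype index $q$ contains 2-isomorphic copies of $l_q^d$ for all $d$. Closed subspaces of finite codimension in $B$ also have index $q$. We use Mazur's construction of basic sequences to choose, inductively, linear maps $J_k:l_q^{d_k^{m-1}}\to B$ with

$$\tfrac12|z|_q\le\|J_kz\|\le|z|_q .$$

After choosing $J_k$, fix finitely many functionals of norm one that norm the span of the first $k$ ranges within a factor of $2$, and require all later ranges to lie in their kernels. Every partial sum of an absolutely convergent series $\sum J_kz_k$ then has norm at most twice that of the full sum. Hence

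$$\tfrac18\sup_k|z_k|_q\le\Big\|\sum_kJ_kz_k\Big\|\le\sum_k|z_k|_q.\tag{5.5}$$

Let $H=\sum_kJ_kH_k$. By the estimates for one block, the series converges absolutely a.e. and defines a kernel. Its partial sums are bounded and finite dimensional, so they and their randomizations satisfy the CLT.

In the signed case, (5.2) and (5.5) show that $\{Z_n(H)\}$ is tight, so $H$ satisfies the CLT. By (5.3) and (5.5), $\sup_nE\|Z_n(H)\|^{1/\kappa}=\infty$. This completes (a), and it shows that (M) fails if $\kappa\ge1$.

In the centered case the randomized kernel satisfies the CLT, for the same reason. If $\kappa\ge1$, then (5.4) and (5.5) show that $\|Z_n(H)\|$ is not stochastically bounded, so (R) fails. □

For example, in order two the critical moment $1/\kappa_B$ is the exponent conjugate to $q_B$. In order three, (M) and (R) hold for all kernels with values in $L_q[0,1]$, $1\le q<\infty$, exactly when $q<4$. They hold in $B$ in every order exactly when $q_B=2$.
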